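\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathit{Loss}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\jv}{\langle v\rangle}
\newcommand{\win}[1]{[\![#1]\!]}
\allowdisplaybreaks

\begin{document}

\title[Uniform error bounds for neural network solutions of VPFP]{Error bounds for neural network solutions of the Vlasov--Poisson--Fokker--Planck system, uniform in time and in the Knudsen number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network solver for a multiscale kinetic equation can be trusted only if its loss controls its error in every regime. Lee, Jang and Hwang gave such an estimate for the one-dimensional Vlasov--Poisson--Fokker--Planck (VPFP) system with specular reflection, at a fixed Knudsen number $\eps$ and on a fixed time interval. We prove an estimate for a weighted loss whose constants depend neither on $\eps\in(0,1]$ nor on the final time. It holds for large data in smooth bounded domains of any dimension. The existence of the exact solution is part of the conclusion, provided that the network is bounded in a weighted Lebesgue norm. In dimension one this proviso is unnecessary. We show that none of the three powers of $\eps$ in the loss can be lowered. In dimension one, the loss can be made smaller than $\delta$ by shallow networks whose width is polynomial in $1/\delta$ and independent of $\eps$ and of the final time. We deduce the diffusion limit to the Poisson--Nernst--Planck (PNP) system at the level of the networks.
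\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation: the diagram of the diffusion limit}
As the Knudsen number $\eps$ tends to zero, the VPFP system reduces to the PNP system. A numerical method that respects such a limit at a fixed resolution is called Asymptotic-Preserving (AP) \cite{Jin}. Lee, Jang and Hwang \cite{LJH} studied this property for neural networks trained on residuals, through the diagram
\[
\begin{array}{ccc}
\text{network for VPFP}&\xrightarrow{\ \eps\to0\ }&\text{network for PNP}\\[2pt]
{\scriptstyle \Loss\to0}\ \big\downarrow&&\big\downarrow\ {\scriptstyle \Loss\to0}\\[2pt]
\text{solution of VPFP}&\xrightarrow{\ \eps\to0\ }&\text{solution of PNP}.
\end{array}
\]
Their main theorem \cite[Theorem 4.6]{LJH} is the left side. It is set on an interval, with $\eps$ fixed, and assumes that a classical solution is given. It bounds the $L^2$ error on $[0,T]$ in terms of the loss and of an assumed velocity truncation error. The constant in its proof grows with $T$, and its dependence on $\eps$ is not followed. The upper side is observed in simulations. To pass to the limit in the diagram, one needs the left side uniformly in $\eps$.

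\subsection{Main results, difficulties and strategy}
Our main result is Theorem \ref{thm:main}. For the loss defined in Section \ref{sec:loss}, it gives
\[
\sup_{0\le t<T}\iint\Big|\frac{f^{nn}-f}{M}\Big|^pM\,dv\,dx\le C\,\Loss_\eps
\qquad\text{whenever }\Loss_\eps\le\delta_0 .
\]
Here $M$ is the Maxwellian, $p\ge2$ exceeds the dimension, and $C,\delta_0$ are independent of $\eps\in(0,1]$ and $T\in(0,\infty]$. On an interval one may take $p=2$, and the constants depend only on the data. In higher dimensions they depend on a bound for the network, and nothing is assumed about the exact solution. Velocities are not truncated.

The loss is neither too strong nor too weak. On an interval, it is made small by networks of a size independent of $\eps$ and $T$, even with an initial layer (Theorem \ref{thm:approx}). If any of its three weights is weakened by a power of $\eps$, it can tend to zero while the error stays of order one (Theorem \ref{thm:sharp}). The right and upper sides of the diagram follow from the main estimate (Theorems \ref{thm:pnp} and \ref{thm:diagram}).

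There are three difficulties. First, a network satisfies the specular condition only approximately, and this condition gives no boundary dissipation to absorb the defect. We create dissipation by twisting the norm with a weight of size $\eps$. Second, the collision operator does not damp errors in the density. We use hypocoercivity for the linearized system, and we control the one neutral mode, the mass, by the residuals of the Poisson problem. Third, the solution may start far from equilibrium. We show that the free energy makes the perturbation of the field small on average in time, uniformly in $\eps$. This is enough to treat the nonlinear terms as perturbations.

\subsection{The VPFP system and its boundary conditions}
Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary. Its outward normal $n_x$ is extended smoothly to $\overline\Omega$. If $d=1$, then $\Omega=(-1,1)$ and boundary integrals are sums. We put $\gamma=\partial\Omega\times\R^d$ and $v_*=v-2(v\cdot n_x)n_x$. The VPFP system is
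\begin{equation}\label{VPFP}
\begin{gathered}
\eps^2\partial_tf+\eps v\cdot\nabla_xf-\eps\nabla\Phi\cdot\nabla_vf=\dv_v(vf+\nabla_vf),\qquad f(0)=f_0,\\
-\Delta\Phi=\int f\,dv-h,\qquad \partial_n\Phi=0\text{ on }\partial\Omega,\qquad f(t,x,v)=f(t,x,v_*)\text{ on }\gamma .
\end{gathered}
\end{equation}
Let $M=(2\pi)^{-d/2}e^{-|v|^2/2}$ and $\jv=(1+|v|^2)^{1/2}$. We write $f=MU$, $f_0=MU_0$, and
\[
\Pi a=\int aM\,dv,\qquad \nabla_v^*G=v\cdot G-\dv_vG,\qquad A=\nabla_v^*\nabla_v .
\]
The norm of $L^q(M\,dx\,dv)$ is $\|\cdot\|_q$. Throughout the paper,
\[
2\le p<\infty,\quad p>d,\quad h\in L^p(\Omega),\quad U_0\ge0,\quad \|U_0\|_p<\infty,\quad \iint f_0=\int h=m>0 .
\]
A \emph{solution} on $[0,T)$ is a distributional solution with $U\in C([0,T);L^p)$ and $\nabla_vU\in L^2_{loc}([0,T);L^2)$ whose trace satisfies the specular condition. Traces are recalled in Lemma \ref{lem:green}.

\subsection{The PNP system and the equilibrium state}
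The limit system is
\begin{equation}\label{PNP}
\begin{gathered}
\partial_t\rho=\dv(\nabla\rho+\rho\nabla\Phi),\qquad-\Delta\Phi=\rho-h,\qquad\rho(0)=\Pi U_0,\\
(\nabla\rho+\rho\nabla\Phi)\cdot n_x=\partial_n\Phi=0\quad\text{on }\partial\Omega .
\end{gathered}
\end{equation}
Both systems have the equilibrium density $\rho_\infty=e^{-\Phi_\infty}$, where
\[
-\Delta\Phi_\infty=e^{-\Phi_\infty}-h,\qquad\partial_n\Phi_\infty=0 .
\]
To construct it, solve the Neumann problem $-\Delta\Phi_h=m/|\Omega|-h$. For large $c$, the functions $\Phi_h-c$ and $\Phi_h+c$ are a subsolution and a supersolution. This gives $\Phi_\infty\in W^{2,p}\subset C^1(\overline\Omega)$, with $\int\rho_\infty=m$.

\subsection{Earlier results on the diffusion limit and on relaxation}
The lower side of the diagram was studied by compactness in \cite{EM,WLL}, and quantitatively by Herda and Rodrigues \cite{HR} and by Blaustein \cite{Bl}. The latter also works with Maxwellian-weighted $L^p$ norms, $p>d$, and with translations in $x$. Addala, Dolbeault, Li and Tayeb \cite{ADLT} adapted the $L^2$ hypocoercivity method of \cite{DMS} to the linearized VPFP system with a confining potential, uniformly in the diffusion limit. They also obtained nonlinear decay in dimension one. Our Lemma \ref{lem:decay} follows their method; see \cite{BCMT} for hypocoercivity in bounded domains. We use the trace theory of Mischler \cite{Mi}. Weights twisted by $v\cdot n_x$ are a standard tool in that theory; see \cite{CGMM}.

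\subsection{Earlier results on neural networks for kinetic equations}
The analysis in \cite{LJH} extends that of \cite{HJJL} for the linear Fokker--Planck equation. Lu, Wang and Xu \cite{LWX} observed that the plain residual loss fails in the diffusive regime. They proved stability, uniformly in $\eps$, of a modified loss for steady linear radiative transfer. AP losses for time-dependent equations were designed by Jin, Ma and Wu \cite{JMW}.

Error estimates are known for the Boltzmann equation near a Maxwellian \cite{ACHY} and for the semiconductor Boltzmann equation with a given potential \cite{LWZZ}. Wan and Liu \cite{WL} used hypocoercivity to obtain long-time estimates for the linearized Boltzmann equation on a torus, with a loss of $H^1$ type. For the nonlinear VPFP system in the high-field scaling, Jin, Ma and Zhang \cite{JMZ} and Jin and Zhang \cite{JZ} add the continuity equation to the loss and identify the limit of the loss. We use that idea too. We know of no earlier bound of the error by the loss for the nonlinear VPFP system that is uniform in $\eps$ or in time. The principle that a small residual can imply the existence of a solution appears in \cite{CCRT} for the Navier--Stokes equations.

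\subsection{Outline of the paper}
Part I (Section \ref{sec:I}) contains the estimates for the kinetic equation. Section \ref{sec:nn} describes the networks. Part II (Section \ref{sec:II}) defines the loss and proves the main theorems. Part III (Section \ref{sec:III}) treats the PNP system, and Part IV (Section \ref{sec:IV}) treats the upper side of the diagram.

\section{Part I. On uniform estimates for the kinetic equation}\label{sec:I}

Let $d\mu=\rho_\infty M\,dx\,dv$ and $d\mu_\gamma=\rho_\infty M\,dS_x\,dv$. In this section and in the proof of Theorem \ref{thm:main}, we take $\|\cdot\|_q$ with respect to $\mu$. This changes only constants. Unless otherwise stated, constants do not depend on $\eps\in(0,1]$.

Put $\bar a=m^{-1}\int a\,d\mu$. Define $E[a]=-\nabla\phi$ by
\[
-\Delta\phi=\rho_\infty(\Pi a-\bar a),\qquad\partial_n\phi=0,\qquad\int_\Omega\phi=0 .
\]
Then $\|E[a]\|_{W^{1,q}}\le C_q\|\Pi a\|_q$ for $1<q<\infty$, and so $\|E[a]\|_\infty\le C\|a\|_p$. Set
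\[
\mathcal T=v\cdot\nabla_x-\nabla\Phi_\infty\cdot\nabla_v,\qquad L_\eps=\partial_t+\eps^{-1}\mathcal T+\eps^{-2}A .
\]
For $u=U/\rho_\infty$, the system \eqref{VPFP} becomes
\begin{equation}\label{ueq}
L_\eps u=\eps^{-1}\nabla_v^*(uE[u]),\qquad\bar u=1,
\end{equation}
with the specular condition.

\subsection{The linear equation with a boundary defect}
We consider
\begin{equation}\label{lin}
L_\eps a=\eps^{-1}\nabla_v^*G+r,\qquad a\in L^\infty(0,\tau;L^2),\qquad\nabla_va,\ G,\ r\in L^2(0,\tau;L^2).
\end{equation}
The next lemma is the known trace theorem, in our notation; see \cite[Section 4]{Mi} and \cite[Section 3]{CGMM}.

\begin{lemma}[Green formula]\label{lem:green}
A distributional solution of \eqref{lin} belongs to $C([0,\tau];L^1)$. It has a trace on $\gamma$ with $(v\cdot n_x)\jv^{-1}a\in L^2(dt\,d\mu_\gamma)$. Let $\beta\in C^2(\R)$ have bounded first and second derivatives, and let $\varphi\in C^1$ be bounded with bounded derivatives. Then
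\begin{multline}\label{green}
\frac d{dt}\int\beta(a)\varphi\,d\mu+\frac1\eps\int_\gamma\beta(a)\varphi\,v\cdot n_x\,d\mu_\gamma
=\int\beta(a)\Big(\partial_t\varphi+\frac1\eps\mathcal T\varphi\Big)d\mu\\
-\int\Big(\frac{\nabla_va}{\eps^2}-\frac G\eps\Big)\cdot\nabla_v\big(\beta'(a)\varphi\big)d\mu+\int r\beta'(a)\varphi\,d\mu .
\end{multline}
\end{lemma}

The lemma rests on approximation by smooth functions, through localization, inward translation in $x$ and mollification. The multiplier $(v\cdot n_x)\jv^{-2}a$ gives the convergence of the traces. When $\beta(s)=s$, a cutoff in $v$ extends \eqref{green} to $\varphi$ of polynomial growth.

For a function $b$ on $\gamma$ we set
\begin{equation}\label{bnorm}
|b|_{\gamma,q}^q=\int_\gamma|b|^q\,|v\cdot n_x|^{2-q}\jv^{2q-2}M\,dv\,dS_x .
\end{equation}

\begin{lemma}\label{lem:finite}
Let $2\le q<\infty$, and let $a$ solve \eqref{lin} with $a(v)-a(v_*)=\eps b$ on $\gamma$. Then, for $t\le\tau$,
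\begin{equation}\label{finite}
\|a(t)\|_q^q\le Ce^{Ct}\Big(\|a(0)\|_q^q+\int_0^t\big(\|G\|_q^q+\|r\|_q^q+|b|_{\gamma,q}^q\big)ds\Big).
\end{equation}
If the right side is finite and $b=r=0$, then $a\in C([0,\tau];L^q)$ and
\begin{equation}\label{energy}
\frac d{dt}\|a\|_q^2\le\frac{q-1}2\|G\|_q^2,\qquad\frac d{dt}\|a\|_2^2+\eps^{-2}\|\nabla_va\|_2^2\le\|G\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be continuous, even, nonincreasing on $\R_+$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $\beta_k$ by $\beta_k(0)=\beta_k'(0)=0$ and $\beta_k''(s)=q(q-1)|s|^{q-2}\chi(s/k)$. Then $\beta_k\uparrow|s|^q$, and uniformly in $k$,
\[
|\beta_k'|\le C\beta_k^{1-1/q},\qquad\beta_k''\le C\beta_k^{1-2/q}.
\]
Let $\omega=(v\cdot n_x)\jv^{-2}$. The functions $\omega,\nabla_v\omega,A\omega,\mathcal T\omega$ are bounded. Fix $\kappa>0$ with $\kappa|\omega|\le1/2$, and use \eqref{green} with $\beta_k$ and $\varphi=1+\kappa\eps\omega$. The boundary term is
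\[
\kappa\Theta+\frac1\eps\int_\gamma\beta_k(a)\,v\cdot n_x\,d\mu_\gamma,\qquad
\Theta=\int_\gamma\beta_k(a)\frac{(v\cdot n_x)^2}{\jv^2}\,d\mu_\gamma .
\]
The change of variables $v\mapsto v_*$, the convexity of $\beta_k$ and Young's inequality give
\[
\frac1\eps\Big|\int_\gamma\beta_k(a)\,v\cdot n_x\,d\mu_\gamma\Big|
\le\int_\gamma|b|\,|\beta_k'(a)|\,|v\cdot n_x|\,d\mu_\gamma\le\kappa\Theta+C|b|_{\gamma,q}^q .
\]
We apply Young's inequality to the terms with $G$ and $r$ as well, and obtain
\begin{multline*}
\frac d{dt}\int\beta_k(a)\varphi\,d\mu+\frac1{4\eps^2}\int\beta_k''(a)|\nabla_va|^2d\mu\\
\le C\Big(\int\beta_k(a)\,d\mu+\|G\|_q^q+\|r\|_q^q+|b|_{\gamma,q}^q\Big)+|I_k|,
\end{multline*}
where
\[
I_k=\frac\kappa\eps\int\beta_k'(a)\nabla_va\cdot\nabla_v\omega\,d\mu=\frac\kappa\eps\int\beta_k(a)A\omega\,d\mu .
\]
We may assume that the right side of \eqref{finite} is finite. For fixed $\eps$, use the second form of $I_k$, Gr\"onwall's inequality and monotone convergence. They show that $a\in L^\infty_tL^q$ and that $D_q=\int|a|^{q-2}|\nabla_va|^2d\mu$ is integrable in time. The first form gives $|I_k|\le\frac14\eps^{-2}D_q+C\|a\|_q^q$. We integrate in time, let $k\to\infty$ and absorb $D_q$. Gr\"onwall's inequality now gives \eqref{finite}.

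If $b=r=0$, we take $\varphi=1$ and let $k\to\infty$ to find
\[
\frac d{dt}\|a\|_q^q=-q(q-1)\int|a|^{q-2}\big(\eps^{-2}|\nabla_va|^2-\eps^{-1}G\cdot\nabla_va\big)d\mu .
\]
This implies \eqref{energy}. Since $a$ is weakly continuous in $L^q$ and its norm is continuous, it is strongly continuous.
\end{proof}

\subsection{Local solutions and moment identities}\label{sec:local}
Problem \eqref{lin} with $r=0$, specular condition and given $a(0)\in L^2$ has a solution. To see this, apply the Galerkin method with specular functions $\varphi\in C_c^1(\overline\Omega\times\R^d)$. These satisfy $\int\varphi\mathcal T\varphi\,d\mu=0$, so the approximations obey the second bound in \eqref{energy}. A weak limit satisfies the weak formulation for all such $\varphi$. Comparison with \eqref{green} shows that its trace is specular. The solution is unique by Lemma \ref{lem:finite}.

The map $u\mapsto uE[u]$ is Lipschitz on bounded subsets of $L^p$. By \eqref{finite} and the contraction principle, \eqref{ueq} has a unique maximal solution, which continues as long as $\|u\|_p$ stays bounded. It conserves mass. Approximating $\beta(s)=\min(s,0)^2$ in \eqref{green} and applying Gr\"onwall's inequality shows that $u\ge0$.

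For a specular solution of \eqref{lin} with $r=0$, put
\[
\rho_a=\rho_\infty\Pi a,\qquad j=\rho_\infty\Pi(va)=\rho_\infty\Pi\nabla_va,\qquad\Sigma=\rho_\infty\Pi(v\otimes\nabla_va).
\]
Let $\mathbb Q$ be the Helmholtz projection onto gradients. It is bounded on $L^q$ for $1<q<\infty$, and it is the identity if $d=1$. Test functions $\varphi(x)$ give
\begin{equation}\label{cont}
\eps\frac d{dt}\int\rho_a\varphi\,dx=\int j\cdot\nabla\varphi\,dx,\qquad\text{hence}\qquad\eps\partial_tE[a]=-\mathbb Qj .
\end{equation}
If $\xi(t,x)$ is tangent to $\partial\Omega$, then $v\cdot\xi$ is specular, and
\begin{multline}\label{mom}
\eps\frac d{dt}\int j\cdot\xi\,dx=\int\big[\rho_a(\dv\xi-\nabla\Phi_\infty\cdot\xi)+\rho_\infty\Pi G\cdot\xi\big]dx\\
+\int\big[\Sigma:\nabla\xi-\eps^{-1}j\cdot\xi+\eps j\cdot\partial_t\xi\big]dx .
\end{multline}
By density, this holds for tangent fields $\xi\in L^2_tH^1_x\cap H^1_tL^2_x$.

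\subsection{The linearized system for large times}
Let $S(t)$ be the solution operator of $L_\eps a=\eps^{-1}\nabla_v^*E[a]$ with the specular condition. The contraction argument above defines it on every $L^q$, $2\le q<\infty$.

\begin{lemma}\label{lem:decay}
There are $C,c>0$ such that $\|S(t)(a_0-\bar a_0)\|_p\le Ce^{-ct}\|a_0\|_p$.
\end{lemma}

\begin{proof}
Let $a=S(t)(a_0-\bar a_0)$ and $\mathcal E=\|a\|_2^2+\int|E[a]|^2dx$. The $L^2$ identity and \eqref{cont} give $\mathcal E'=-2\eps^{-2}\|\nabla_va\|_2^2$. Take $\xi=E[a]/\rho_\infty$ in \eqref{mom}. Then $\dv\xi-\nabla\Phi_\infty\cdot\xi=\Pi a$, the term with $G$ is nonnegative, and
\[
\|\xi\|_{H^1}\le C\|\Pi a\|_2,\qquad\|j\|_2+\|\Sigma\|_2+\|\eps\partial_t\xi\|_2\le C\|\nabla_va\|_2 .
\]
Therefore
\[
\eps\frac d{dt}\int j\cdot\xi\,dx\ge\frac12\|\Pi a\|_2^2-C\eps^{-2}\|\nabla_va\|_2^2 .
\]
Recall the Gaussian Poincar\'e inequality $\|a-\Pi a\|_2\le\|\nabla_va\|_2$. For a small fixed $c_1$, the functional $\mathcal E-c_1\eps\int j\cdot\xi$ is thus equivalent to $\|a\|_2^2$ and decays exponentially. This proves the assertion in $L^2$.

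Now let $q=2p$ and $\theta=2/q$. Interpolation between $L^2$ and $L^\infty$ gives $\|E[a]\|_q\le C\|a\|_2^\theta\|a\|_q^{1-\theta}$. By \eqref{energy},
\[
\|a(t)\|_q^{2\theta}\le\|a(0)\|_q^{2\theta}+C\int_0^t\|a\|_2^{2\theta}ds\le C\|a_0\|_q^{2\theta}.
\]
The Riesz--Thorin theorem between $L^2$ and $L^q$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:lin}
There are $C_0,\lambda>0$, depending only on $\Omega,p,h$, with the following property. Let $a\in C([0,T);L^p)$, with $\nabla_va\in L^2_{loc}([0,T);L^2)$, satisfy
\[
L_\eps a=\eps^{-1}\nabla_v^*(E[a]+G)+r,\qquad a(v)-a(v_*)=\eps b\ \text{ on }\gamma .
\]
Suppose that $\sigma=\|G\|_p^p+\|r\|_p^p+|b|_{\gamma,p}^p+|\bar a|^p$ is locally integrable. Then
\[
\|a(t)\|_p^p\le C_0e^{-2\lambda t}\|a(0)\|_p^p+C_0\int_0^te^{-2\lambda(t-s)}\sigma(s)\,ds .
\]
\end{proposition}

\begin{proof}
By Gr\"onwall's inequality, \eqref{finite} with $q=p$ remains true in the presence of the term $E[a]$. Fix $\tau$ such that $Ce^{-c\tau}\le1/4$ in Lemma \ref{lem:decay}. On $[t_0,t_0+\tau]$ write
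\[
a(t)=S(t-t_0)\big(a(t_0)-\bar a(t_0)\big)+a_1(t).
\]
Then $a_1$ solves the same problem as $a$, with constant initial value $\bar a(t_0)$. By \eqref{green} and H\"older's inequality, $|\bar a'|\le C(\|r\|_p+|b|_{\gamma,p})$. Hence $|\bar a(t_0)|^p\le C\int_{t_0}^{t_0+\tau}\sigma$. Applying \eqref{finite} to $a_1$, we get
\[
\|a(t_0+\tau)\|_p^p\le\frac12\|a(t_0)\|_p^p+C\int_{t_0}^{t_0+\tau}\sigma\,ds .
\]
We iterate this, and use \eqref{finite} on the last incomplete interval. The claim follows with $2\lambda=\tau^{-1}\log2$.
\end{proof}

\subsection{Relaxation of large solutions}

\begin{proposition}\label{prop:relax}
Let $u$ solve \eqref{ueq} on $[0,T)$. Assume either that $\sup_{t<T}\|u(t)\|_p\le K$, or that $d=1$ and $\|u(0)\|_p\le K$. Then, with $C=C(\Omega,p,h,K)$,
\begin{equation}\label{relax}
\|u(t)-1\|_p^p\le Ce^{-\lambda t},\qquad\int_0^T\|\nabla_vu\|_2^2\,dt\le C\eps^2 .
\end{equation}
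In particular, solutions are global if $d=1$.
\end{proposition}

\begin{proof}
Write $E=E[u]=-\nabla\phi$, $\rho=\rho_u$ and $\Phi=\Phi_\infty+\phi$. In \eqref{green}, take $\varphi=1$ and let $\beta''(s)$ increase to $1/s$ on $(0,\infty)$. Together with \eqref{cont}, this gives the free energy identity
\[
\frac d{dt}\Big(\int(u\log u-u+1)\,d\mu+\frac12\int|E|^2dx\Big)=-\frac{\mathcal D}{\eps^2},\qquad\mathcal D=\int\frac{|\nabla_vu|^2}u\,d\mu .
\]
So the entropy is bounded, and $\int_0^T\mathcal D\le C\eps^2$. The inequality $u|v|^2/4\le u\log u-u+e^{|v|^2/4}$ bounds the kinetic energy. By the Cauchy--Schwarz inequality,
\[
\|j\|_1\le C,\qquad\|j\|_1+\|\Sigma\|_1\le C\sqrt{\mathcal D}.
\]

In both cases, $\|E\|_\infty+\|\eps\partial_t\phi\|_\infty\le C$, and the fields $E(t)$ have a common modulus of continuity. In the first case this follows from \eqref{cont} and Morrey's inequality. In the second it follows from $\partial_xE=\rho-\rho_\infty$, $\eps\partial_t\partial_x\phi=j$ and $\int\rho\log(2+\rho)\le C$. The last bound is a consequence of Jensen's inequality.

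Define $c(t)$, $\psi$ and $\xi$ by
\[
\int e^{-\Phi}(\phi-c)\,dx=0,\qquad\Delta\psi=e^{-\Phi}(\phi-c),\quad\partial_n\psi=0,\qquad\xi=e^{\Phi}\nabla\psi .
\]
Schauder estimates give $\|\xi\|_{C^1}\le C$. The $W^{2,p}$ estimate for $\partial_t\psi$ gives $\|\eps\partial_t\xi\|_\infty\le C$. With $G=-u\nabla\phi$, the first integral on the right of \eqref{mom} equals
\[
\int\rho(\phi-c)\,dx=\int|E|^2dx+\int\rho_\infty\big(1-e^{-(\phi-c)}\big)(\phi-c)\,dx\ge\int|E|^2dx .
\]
The second integral is at most $C\eps^{-1}\sqrt{\mathcal D}$ in absolute value. Integrating \eqref{mom}, we obtain
\[
\int_0^t\|E\|_2^2\,ds\le C(1+\sqrt t).
\]
By boundedness and equicontinuity, $\|E\|_\infty^p\le\theta+C_\theta\|E\|_2^2$ for each $\theta>0$. Taking $\theta$ small, we conclude that $C_0\int_0^t\|E\|_\infty^p\,ds\le\lambda t+C$.

Proposition \ref{prop:lin} applies to $z=u-1$, with $G=zE$ and $r=b=\bar z=0$. Thus $y=e^{2\lambda t}\|z\|_p^p$ satisfies
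\[
y(t)\le C_0y(0)+C_0\int_0^t\|E\|_\infty^p\,y\,ds .
\]
Gr\"onwall's inequality gives $y\le Ce^{\lambda t}$, which is the first bound. The second follows from \eqref{energy}, since $\|uE\|_2\le C\|z\|_p$.
\end{proof}

\section{The neural network approach}\label{sec:nn}

We approximate $f$ by $f^{nn}=MW$ and $\Phi$ by $\Psi$. We call $(W,\Psi)$ a \emph{trial pair} if
\[
W\in C^2([0,T)\times\overline\Omega\times\R^d),\qquad\Psi\in C^2([0,T)\times\overline\Omega),
\]
and $W$ and its derivatives up to order two grow at most polynomially in $v$, locally uniformly in $t$. Networks of any depth with $\tanh$ or Softplus activations give trial pairs. No sign, mass or boundary constraint is imposed.

A \emph{shallow network} is a finite sum $\sum_ic_i\tanh(w_i\cdot y+b_i)$ in the input $y$. Its \emph{width} is the number of terms. The next lemma uses the classical device of differentiating with respect to the weights \cite{Mh}.

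\begin{lemma}\label{lem:net}
Let $d=1$, and let $\|a\|_*=\max_{|\alpha|\le2}\sup e^{-|v|}|\partial^\alpha a|$, the supremum being over $[0,\infty)\times\overline\Omega\times\R$. The functions $e^{-\nu t}x^iv^l$ with $\nu\ge0$, and $te^{-\nu t}x^iv^l$ with $\nu>0$, are limits in $\|\cdot\|_*$ of shallow networks of width at most $4(i+1)(l+1)$. If $l=0$, these networks can be taken independent of $v$.
\end{lemma}

\begin{proof}
Let $y=-\nu t+w_1x+w_2v$. Up to sign, the given functions are derivatives of $e^y$ in $(\nu,w_1,w_2)$ at $w_1=w_2=0$. The corresponding difference quotients converge in $\|\cdot\|_*$. They contain at most $2(i+1)(l+1)$ exponentials, each with $\nu\ge0$ and $|w_2|\le1/2$. For such an exponential,
\[
\frac{e^b}2\Big(1+\tanh\frac{y-b}2\Big)=\frac{e^y}{1+e^{y-b}}
\]
is a network of width two. It differs from $e^y$ by $O(e^{2y-b})$, as do its derivatives. We let $b\to\infty$.
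\end{proof}

\section{Part II. On uniform convergence of network solutions to the VPFP solution}\label{sec:II}

\subsection{The loss function for the VPFP system}\label{sec:loss}
The residuals of a trial pair are
\begin{gather*}
R=\eps^2\partial_tW+\eps v\cdot\nabla_xW+\eps\nabla_v^*(W\nabla\Psi)+AW,\\
R_P=\Delta\Psi+\Pi W-h,\qquad B=W(t,x,v)-W(t,x,v_*)\quad\text{on }\gamma .
\end{gather*}
Thus $MR$ is the residual of the kinetic equation in \eqref{VPFP}, and $\eps^{-2}\Pi R$ is that of the continuity equation. With the norm \eqref{bnorm}, we set
\begin{equation}\label{ell}
\ell(t)=\Big\|\frac R\eps\Big\|_p^p+\Big\|\frac{\Pi R}{\eps^2}\Big\|_p^p+\Big|\frac B\eps\Big|_{\gamma,p}^p+\|R_P\|_p^p+\|\partial_n\Psi\|_{W^{1,p}(\partial\Omega)}^p .
\end{equation}
The third term is finite because $B$ vanishes linearly at $v\cdot n_x=0$. If $d=1$, the last term means $\sum_\pm|\partial_x\Psi(t,\pm1)|^p$. The loss is
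\[
\Loss_\eps(W,\Psi)=\|W(0)-U_0\|_p^p+\sup_{0\le t<T}\int_t^{\min(t+1,T)}\ell(s)\,ds .
\]
It is no larger than the usual total loss, in which $\ell$ is integrated over $(0,T)$. Our error bounds therefore hold for the total loss too.

\subsection{The main theorems}
The first theorem says that the loss can be made small at a width independent of $\eps$ and $T$. It should be compared with \cite[Theorem 4.4]{LJH}, where $\eps$ and $T$ are fixed and the width is not estimated.

\begin{theorem}\label{thm:approx}
Let $d=1$, $p=2$ and $T=\infty$. For every $\delta\in(0,1/2)$ there is $N_\delta$ such that, for every $\eps\in(0,1]$, there are shallow networks $W,\Psi$ of width at most $N_\delta$ with $\Loss_\eps(W,\Psi)\le\delta$. If $h\in H^1(\Omega)$ and $\|\nabla_{x,v}U_0\|_2<\infty$, one can take $N_\delta\le C\delta^{-\alpha}$, where $C$ and $\alpha$ depend only on $h$ and $f_0$.
\end{theorem}

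The second theorem says that a small loss forces a small error.

\begin{theorem}\label{thm:main}
Let $d\ge1$. There is $\lambda=\lambda(\Omega,p,h)>0$, and for every $K>0$ there are $C,\delta_0>0$ depending only on $\Omega,p,h,K$, such that the following holds for all $\eps\in(0,1]$ and $T\in(0,\infty]$. Let $(W,\Psi)$ be a trial pair with $\Loss_\eps(W,\Psi)\le\delta_0$. Assume one of the following conditions:
\begin{enumerate}
\item[(a)] $\sup_{t<T}\|W(t)\|_p\le K$;
\item[(b)] the solution of \eqref{VPFP} exists on $[0,T)$, and $\sup_{t<T}\|U(t)\|_p\le K$;
\item[(c)] $d=1$ and $\|U_0\|_p\le K$.
\end{enumerate}
Then \eqref{VPFP} has a unique solution on $[0,T)$, and for all $t<T$,
\begin{align}
\|W(t)-U(t)\|_p^p&\le Ce^{-\lambda t}\|W(0)-U_0\|_p^p+C\int_0^te^{-\lambda(t-s)}\ell(s)\,ds,\label{main}\\
\|\nabla\Psi(t)-\nabla\Phi(t)\|_\infty^p&\le C\|W(t)-U(t)\|_p^p+C\ell(t).\label{mainfield}
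\end{align}
In particular, $\sup_{t<T}\|W(t)-U(t)\|_p^p\le C\,\Loss_\eps(W,\Psi)$.
\end{theorem}

\begin{remark}
Condition (a) involves only the network. Condition (c) with $p=2$ is the setting of \cite{LJH}, and the loss is then a mean square loss. It differs from the loss in \cite{LJH} by the powers of $\eps$ and by the Maxwellian weight, which replaces the velocity cutoff. The norm $\|W-U\|_p$ controls $f^{nn}-f$ in both $L^1$ and $L^2$ of $\Omega\times\R^d$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $u$ be the maximal solution of \eqref{ueq}. Put $w=W/\rho_\infty$, $g=w-u$ and $z=u-1$. We first estimate the mass and the field. Integration of $R_P$ gives
\[
m\bar g=\int_\Omega R_P\,dx-\int_{\partial\Omega}\partial_n\Psi\,dS_x .
\]
Define $\eta$ by $-\nabla(\Psi-\Phi_\infty)=E[w]+\eta$. Then $\eta=-\nabla\vartheta$, where $\Delta\vartheta=R_P-\bar g\rho_\infty$ and $\partial_n\vartheta=\partial_n\Psi$. The $W^{2,p}$ estimate for the Neumann problem yields
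\begin{equation}\label{eta}
|\bar g|^p+\|\eta\|_\infty^p\le C\ell .
\end{equation}
Since $\nabla\Phi-\nabla\Psi=E[g]+\eta$, this proves \eqref{mainfield}.

Next we split the kinetic residual. We have
\[
R-\Pi R=\nabla_v^*\Gamma,\qquad\Gamma=\int_0^\infty\nabla_ve^{-sA}R\,ds .
\]
Mehler's formula gives $|\nabla_ve^{-sA}R|\le(e^{2s}-1)^{-1/2}(e^{-sA}R^2)^{1/2}$. As $p\ge2$, it follows that $\|\Gamma\|_p\le\frac\pi2\|R\|_p$. Subtracting \eqref{ueq} from the equation for $w$, we see that $g$ solves the problem in Proposition \ref{prop:lin} with
\[
G=\frac\Gamma{\eps\rho_\infty}+w\eta+(z+g)E[g]+gE[z],\qquad r=\frac{\Pi R}{\eps^2\rho_\infty},\qquad b=\frac B{\eps\rho_\infty}.
\]

Let $Y=\|g\|_p^p$, and let $\delta_1\in(0,1]$ be chosen below. Let $[0,T_*)\subset[0,T)$ be the largest interval on which $u$ exists and $Y\le\delta_1$. It is nonempty if $\delta_0$ is small compared with $\delta_1$. On this interval, $\|u\|_p$ and $\|w\|_p$ are bounded in terms of $K$; in case (c) we use Proposition \ref{prop:relax} for this. The same proposition gives $\|z\|_p^p\le Ce^{-\lambda t}$ in all three cases. By \eqref{eta},
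\[
\|G\|_p^p+\|r\|_p^p+|b|_{\gamma,p}^p+|\bar g|^p\le C\ell+C(e^{-\lambda t}+\delta_1)Y .
\]
Proposition \ref{prop:lin} shows that $y=e^{2\lambda t}Y$ satisfies
\[
y(t)\le C_0Y(0)+C\int_0^te^{2\lambda s}\ell\,ds+C_1\int_0^t(e^{-\lambda s}+\delta_1)\,y\,ds,
\]
with $C_1$ independent of $\delta_1$. We choose $\delta_1\le\lambda/C_1$. Then the integral of $C_1(e^{-\lambda s}+\delta_1)$ over any interval $I\subset\R_+$ is at most $C_1/\lambda+\lambda|I|$. Gr\"onwall's inequality gives \eqref{main} on $[0,T_*)$.

Summing over unit intervals, we get $Y\le C\Loss_\eps\le\delta_1/2$ on $[0,T_*)$ if $\delta_0$ is small. Continuity and the continuation criterion of Section \ref{sec:local} now force $T_*=T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
The data enter the loss only through $W(0)-U_0$ and $R_P$. We may therefore approximate them in $L^2$ by regular data, keeping nonnegativity and neutrality. So it suffices to prove the second assertion.

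We write $\Lambda$ for any quantity bounded by $C\delta^{-\alpha}$, with $C,\alpha$ depending only on the data. Let $\win a=\sup_t\|a\|_{L^2(t,t+1;L^2)}$. We describe a pair by $W$ and $F=-\partial_x\Psi$, and put
\begin{align*}
R_1&=\eps^{-1}R=(\eps\partial_t+\eps^{-1}A)W+v\partial_xW-F\partial_v^*W,\\
R_0&=\eps^{-2}\Pi R=\partial_t\Pi W+\eps^{-1}\partial_x\Pi(vW).
\end{align*}
We modify the exact solution in several steps, keeping the loss $O(\delta^2)$. We use the identity $\|\partial_v^*a\|_2^2=\|a\|_2^2+\|\partial_va\|_2^2$ and the bounds \eqref{relax} throughout.

\emph{Step 1: reflection.} Extend $U$ and $F_*=-\partial_x\Phi$ to $x\in\R/4\mathbb Z$ by
\[
U(t,2-x,-v)=U(t,x,v),\qquad F_*(t,2-x)=-F_*(t,x).
\]
Extend $\rho_\infty$ and $F_\infty=-\Phi_\infty'$ in the same way. If $\varphi$ is periodic, then $\varphi(x,v)+\varphi(2-x,-v)$ is specular. Hence the kinetic equation holds on the circle. Also, $F_*$ is bounded in $H^1$ there.

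Let $D_ya=a(\cdot+y)-a$ denote a difference in $x$. Then $\|D_yF_*\|_\infty^2\le C|y|$. Moreover $\|D_yU_0\|_2^2\le C|y|$, because $U_0$ is piecewise $H^1$ in $x$. The $L^2$ energy estimate on the circle, with $G=F_*(\cdot+y)D_yU+UD_yF_*$, gives
\begin{equation}\label{modx}
\|D_yU(t)\|_2^2+\int_0^t\|\partial_vD_yU\|_2^2\,ds\le Ce^{Ct}|y| .
\end{equation}

\emph{Step 2: cutoff in time.} Let $\tau=C\log(1/\delta)$ with $C$ large, so that $e^\tau\le\Lambda$. Let $\zeta(t)$ be a translate of a fixed smooth cutoff, equal to $1$ for $t\le\tau$ and to $0$ for $t\ge\tau+1$. Set
\[
W_0=\rho_\infty+\zeta(U-\rho_\infty),\qquad F=F_\infty+\zeta(F_*-F_\infty).
\]
The only nonzero residuals of $(W_0,F)$ are
\[
R_1=\eps\zeta'(U-\rho_\infty)+\zeta(1-\zeta)(F_*-F_\infty)\partial_v^*(U-\rho_\infty),\qquad R_0=\zeta'\,\Pi(U-\rho_\infty).
\]
Both are $O(\delta)$ in $\win\cdot$. We keep this $F$ until Step 5.

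\emph{Step 3: truncation in $x$ and $v$.} Let $P_k$ be the projection onto the Fourier modes $e^{i\pi lx/2}$ with $|l|\le k$. Put $W_1=P_kW_0$. Then $R_0$ is replaced by $P_kR_0$, and $R_1$ by
\[
P_kR_1+(P_k-I)(F\partial_v^*W_0)-F(P_k-I)\partial_v^*W_0 .
\]
By \eqref{modx}, the last two terms are at most $\Lambda k^{-1/2}$ in $\win\cdot$. The same bound holds for $\sup_t\|W_1-W_0\|_2$. We fix $k\le\Lambda$ so that these errors are at most $\delta$.

Let $H_N$ be the projection onto polynomials in $v$ of degree at most $N\ge1$. Put $W_2=H_NW_1$. This does not change $R_0$ or $R_P$. It replaces $R_1$ by $H_NR_1$ plus a commutator, whose squared norm in $L^2(0,\infty;L^2)$ is at most
\[
Ck^2(N+1)\int_0^\infty\big(\|W_1^{(N)}\|_2^2+\|W_1^{(N+1)}\|_2^2\big)dt .
\]
Here $W_1^{(N)}$ is the Hermite component of degree $N$. We have
\[
\sum_NN\int_0^\infty\|W_1^{(N)}\|_2^2\,dt=\int_0^\infty\|\partial_vW_1\|_2^2\,dt\le C .
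\]
Let $N_0=\lceil k^2\delta^{-2}\rceil$. Then the commutator is $O(\delta)$ for some $N\in[N_0,2N_0]$. We fix this $N$. The initial value changes by at most $N^{-1/2}\|\partial_vU_0\|_2=O(\delta)$. Both projections preserve the reflection symmetry, so $B=0$.

\emph{Step 4: approximation in time.} Let $Q=H_NP_k$ and $V=W_2-P_k\rho_\infty$. Then
\begin{equation}\label{ode}
(\eps\partial_t+\eps^{-1}A)(I-\Pi)V=\sigma_1,\qquad\partial_t\Pi V+\eps^{-1}\partial_x\Pi(vV)=\sigma_0,
\end{equation}
where
\[
\sigma_1=(I-\Pi)Q\big[\eps\zeta'U+\zeta(F_*\partial_v^*U-v\partial_xU)\big],\qquad\sigma_0=\zeta'P_k\Pi(U-\rho_\infty).
\]
These sources are bounded by $\Lambda$ in $L^2$ and vanish for $t\ge\tau+1$. We show that they have some regularity in time, uniformly in $\eps$.

Put $X=H_{N+1}U$ and $\mathcal H=H^{-1}(\R/4\mathbb Z;L^2(M\,dv))$. By the equation and \eqref{relax}, the functions $\eps\partial_tX$, $\eps^{-1}(I-\Pi)X$ and $\partial_t\Pi X$ are bounded by $\Lambda$ in $L^2(0,\tau+2;\mathcal H)$. So, for $0<s\le1$,
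\[
\|X(\cdot+s)-X\|_{L^2(0,\tau+1;\mathcal H)}\le\Lambda\big(s+\min(\eps,s/\eps)\big)\le\Lambda\sqrt s .
\]
In $\sigma_0$ and $\sigma_1$ we may replace $U$ by $X$. The operator $P_k$ maps $\mathcal H$ to $L^2$ with norm at most $Ck$. Multiplication by $F_*$ is bounded on $\mathcal H$. Time increments of $F_*$ in $L^2$ are bounded by those of $\Pi X$ in $H^{-1}$, and $L^1_x\subset H^{-1}_x$. It follows that
\[
\|\sigma_i(\cdot+s)-\sigma_i\|_{L^2(0,\infty;L^2)}\le\Lambda\sqrt s,\qquad\text{hence}\qquad\|\sigma_i\|_{H^{1/4}(0,\infty;L^2)}\le\Lambda .
\]
Since $e^\tau\le\Lambda$, the functions $y^{-1}\sigma_i(-\log y)$ are bounded by $\Lambda$ in $H^{1/4}(0,1;L^2)$. Their Legendre projections in $y$ of degree less than $L$ have error at most $\Lambda L^{-1/4}$. Return to the variable $t=-\log y$. For some $L\le\Lambda$, we obtain sums $\tilde\sigma_i=\sum_{l=1}^Le^{-lt}c_{il}(x,v)$ such that
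\[
\|e^{t/2}(\tilde\sigma_i-\sigma_i)\|_{L^2(0,\infty;L^2)}\le\kappa:=\delta k^{-2}N^{-1/2}.
\]

Let $\tilde V$ solve \eqref{ode} with sources $\tilde\sigma_i$ and $\tilde V(0)=V(0)$. Put $W_3=P_k\rho_\infty+\tilde V$ and $D=\tilde V-V$. Duhamel's formula gives
\[
\eps^{-1}\|(I-\Pi)D(t)\|_2\le\int_0^t\eps^{-2}e^{-(t-s)/\eps^2}\|(\tilde\sigma_1-\sigma_1)(s)\|_2\,ds .
\]
So the left side has norm at most $\kappa$ in both $L^1(0,\infty)$ and $L^2(0,\infty)$. The second equation in \eqref{ode} then gives
\[
\sup_t\|\Pi D\|_2+\win{\partial_t\Pi D}\le Ck\kappa .
\]
Thus $R_0$, $R_1$ and $R_P$ change by at most $Ck^2\sqrt N\kappa=C\delta$. The symmetry is preserved, so we still have $B=0$. In time, $W_3$ is a linear combination of
\begin{equation}\label{modes}
1,\qquad e^{-lt},\ te^{-lt}\quad(1\le l\le L),\qquad e^{-lt/\eps^2}\quad(1\le l\le N).
\end{equation}

\emph{Step 5: polynomials in $x$, and networks.} The functions
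\[
W_3,\qquad\eps^{-1}(I-\Pi)W_3,\qquad\partial_t\Pi W_3,\qquad(\eps\partial_t+\eps^{-1}A)W_3
\]
are bounded by $\Lambda$ in $\win\cdot$. So are their Fourier coefficients. Replace each $e^{i\pi lx/2}$ in $W_3$ by a Taylor polynomial with error at most $\kappa'$ in $C^1([-1,1])$, and call the result $W_4$. Then $R_0$, $R_1$, $R_P$, $B/\eps$ and the initial value change by at most $\Lambda\kappa'$. For $B/\eps$ we use that $B$ involves only $(I-\Pi)W$. Taylor polynomials of degree at most $\Lambda$ make these changes $O(\delta)$. By construction,
\[
\sup_t\|\Pi W_4-\Pi W_0\|_2\le C\delta,\qquad\win{\partial_v^*W_4}\le C .
\]

Choose a polynomial $\tilde h$ of degree at most $C/\delta$ with $\|h-\tilde h\|_2\le\delta$. Replace $F=\int_{-1}^x(\Pi W_0-h)$ by $\tilde F=\int_{-1}^x(\Pi W_4-\tilde h)$, and put $\Psi=-\int_{-1}^x\tilde F$. Since $\sup_t\|\tilde F-F\|_{H^1}\le C\delta$, we have $\Loss_\eps(W_4,\Psi)\le C\delta^2$.

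Both $W_4$ and $\Psi$ are linear combinations of at most $\Lambda$ terms. Each term is a function in \eqref{modes} times a monomial of degree at most $\Lambda$. For fixed $\eps$, the loss is continuous for $\|\cdot\|_*$. Lemma \ref{lem:net} therefore gives networks of width at most $\Lambda$ with loss at most $C\delta^2$. Renaming $\delta$ completes the proof.
\end{proof}

\subsection{On the optimality of the weights}
For smooth functions $\varrho,J,\Psi$ of $(t,x)$, the residuals of $W=\varrho+\eps v\cdot J$ are
\begin{equation}\label{hilbert}
\begin{aligned}
R&=\eps v\cdot(J+\nabla\varrho+\varrho\nabla\Psi)+\eps^3v\cdot\partial_tJ\\
&\quad+\eps^2\big(\partial_t\varrho+v\otimes v:\nabla J+(v\otimes v-I):J\otimes\nabla\Psi\big),\\
\Pi R&=\eps^2(\partial_t\varrho+\dv J),\qquad B=2\eps(v\cdot n_x)(J\cdot n_x).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $d=1$, $T=1$, $h=1$ and $f_0=M$, so that $U\equiv1$. Multiply any one of the first three terms of \eqref{ell} by $\eps^\theta$, with $\theta>0$. Then there are trial pairs $(W_\eps,\Psi)$ whose modified loss tends to zero as $\eps\to0$, while $\Pi W_\eps-1$ is a nonzero function independent of $\eps$.
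\end{theorem}

\begin{proof}
Let $F\not\equiv0$ be smooth on $[0,1]\times[-1,1]$, and let it vanish at $x=\pm1$ and near $t=0$. Put $\partial_x\Psi=-F$, $\varrho=1+\partial_xF$ and $W_\eps=\varrho+\eps vJ$. Then $R_P=0$, $\partial_n\Psi=0$ and $\varrho\not\equiv1$. In each case below $J(0)=0$, so the initial condition is exact. We read the remaining residuals from \eqref{hilbert}.

For the first term, take $F$ compactly supported in $(0,1)\times\Omega$ and $J=-\partial_tF$. Then $R=O(\eps)$ and $\Pi R=B=0$.

For the second term, take the same $F$ and $J=\varrho F-\partial_x\varrho$. Then $R=O(\eps^2)$ and $B=0$.

For the third term, take $0\not\equiv\iota\in C_c^\infty(0,1)$. Let $F$ solve the damped viscous Burgers equation
\[
\partial_tF=\partial_x^2F-(1+\partial_xF)F+\iota(t)
\]
with zero initial and boundary values. The solution is bounded by the maximum principle, and it is global and smooth by standard parabolic theory \cite{LSU}. It is nonzero because $\iota\not\equiv0$. Take $J=\varrho F-\partial_x\varrho=\iota-\partial_tF$. Then $R=O(\eps^2)$, $\Pi R=0$ and $B=O(\eps)$.

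In each case the modified loss is $O(\eps^\theta+\eps^p)$.
\end{proof}

In particular, the loss without powers of $\eps$ does not control the error uniformly in $\eps$. By polynomial approximation and Lemma \ref{lem:net}, the same failure occurs among shallow networks.

\section{Part III. On convergence of network solutions to the PNP solution}\label{sec:III}

\subsection{The loss function for the PNP system}
Let $T<\infty$, let $\varrho,\Psi\in C^\infty([0,T]\times\overline\Omega)$, and put $J=-\nabla\varrho-\varrho\nabla\Psi$. Define
\begin{gather*}
\ell_0=\|\partial_t\varrho+\dv J\|_p^p+\|J\cdot n_x\|_{L^p(\partial\Omega)}^p+\|\Delta\Psi+\varrho-h\|_p^p+\|\partial_n\Psi\|_{W^{1,p}(\partial\Omega)}^p,\\
\Loss_0(\varrho,\Psi)=\|\varrho(0)-\Pi U_0\|_p^p+\sup_{0\le t<T}\int_t^{\min(t+1,T)}\ell_0\,ds .
\end{gather*}

\subsection{The error estimate}
The next theorem extends \cite[Theorem 5.2]{LJH} to all dimensions, with a constant independent of $T$. It needs no derivatives of the Poisson residual in the loss.

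\begin{theorem}\label{thm:pnp}
Assume $\|U_0\|_p\le K$. If $d\ge2$, assume also $\sup_t\|\varrho(t)\|_p\le K$. There are $C,\delta_0>0$, depending only on $\Omega,p,h,K$, such that the following holds if $\Loss_0(\varrho,\Psi)\le\delta_0$. The system \eqref{PNP} has a unique weak solution $\rho\in L^\infty(0,T;L^p)\cap L^2(0,T;H^1)$, and
\[
\sup_{t<T}\|\varrho(t)-\rho(t)\|_p^p\le C\,\Loss_0(\varrho,\Psi).
\]
\end{theorem}

\begin{proof}
We lift $(\varrho,\Psi)$ to a kinetic trial pair. Let $0<\kappa\le\delta_0\le1$. Choose a polynomial $Z$ in $v$, with coefficients in $C_c^\infty(\Omega)$, such that $\Pi Z=0$ and $\|Z-(I-\Pi)U_0\|_p^p\le\kappa$. Set
\[
W^\eps=\varrho+\eps v\cdot J+e^{-tA/\eps^2}Z+\eps e^{-t/\eps^2}\dv\Pi(vZ).
\]
The last two terms contribute $O(\eps e^{-t/\eps^2})$ to $R$ and $O(\eps)$ to $R_P$. They do not contribute to $B$. Their contributions to $\Pi R$ cancel, because $\Pi(ve^{-sA}Z)=e^{-s}\Pi(vZ)$. By \eqref{hilbert},
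\[
\limsup_{\eps\to0}\Loss_\eps(W^\eps,\Psi)\le C(\Loss_0+\kappa).
\]
If $\delta_0$ is small, case (a) or (c) of Theorem \ref{thm:main} applies for small $\eps$, with $3K+2$ in place of $K$. So the solution $U_\eps$ exists on $[0,T)$ and is bounded in $L^p$ in terms of $K$. Letting $\eps\to0$ and then $\kappa\to0$, we obtain for each $t_0\in(0,T)$
\begin{equation}\label{lift}
\limsup_{\eps\to0}\Big(\sup_{t<T}\|\Pi U_\eps-\varrho\|_p^p+\sup_{t_0\le t<T}\|U_\eps-\varrho\|_p^p\Big)\le C\,\Loss_0 .
\end{equation}

By \eqref{relax}, the moments $j/\eps$ and $\Sigma/\eps$ are bounded in $L^2_{t,x}$. By \eqref{cont}, a subsequence of $\Pi U_\eps$ converges weakly in $L^p$, uniformly in $t$, to some $\rho$. The fields then converge uniformly. Passing to the limit in \eqref{mom} gives $j/\eps\rightharpoonup-\nabla\rho-\rho\nabla\Phi$ in $L^2$. So $\rho\in L^2_tH^1_x$, and \eqref{cont} becomes the weak form of \eqref{PNP}. The estimate follows from \eqref{lift} by lower semicontinuity.

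Finally, the difference $\sigma$ of two weak solutions satisfies
\[
\frac12\frac d{dt}\|\sigma\|_2^2+\|\nabla\sigma\|_2^2\le C\|\sigma\|_2\|\nabla\sigma\|_2,
\]
since the fields are bounded and $H^1\subset L^{2p/(p-2)}$. This gives uniqueness.
\end{proof}

\section{Part IV. On the diffusion limit of the network solutions}\label{sec:IV}

We can now prove the upper side of the diagram. The statement involves only the data, the networks and their losses.

\begin{theorem}\label{thm:diagram}
Let $(\varrho,\Psi)$ be as in Theorem \ref{thm:pnp}, with $\delta_0$ decreased if necessary. Let $(W_\eps,\Psi_\eps)$ be trial pairs with $\Loss_\eps(W_\eps,\Psi_\eps)\le\delta\le\delta_0$. Then, for every $t_0\in(0,T)$,
\[
\limsup_{\eps\to0}\Big(\sup_{t<T}\|\Pi W_\eps-\varrho\|_p^p+\sup_{t_0\le t<T}\|W_\eps-\varrho\|_p^p\Big)\le C\big(\delta+\Loss_0(\varrho,\Psi)\big).
\]
The constants $C$ and $\delta_0$ depend only on $\Omega,p,h,K$. If $d=1$ and $p=2$, such pairs $(W_\eps,\Psi_\eps)$ exist for every $\delta>0$ among shallow networks of a width independent of $\eps$ and $T$.
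\end{theorem}

\begin{proof}
The previous proof shows that, for small $\eps$, the solution $U_\eps$ exists and is bounded in $L^p$ in terms of $K$. Case (b) of Theorem \ref{thm:main} gives $\sup_t\|W_\eps-U_\eps\|_p^p\le C\delta$. We combine this with \eqref{lift}. The last assertion is Theorem \ref{thm:approx}.
\end{proof}

\section{Conclusion}
With the weights $\eps^{-1}$, $\eps^{-2}$ and $\eps^{-1}$ on the kinetic residual, its velocity average and the reflection residual, the loss controls the error for the nonlinear VPFP system uniformly in time and in the Knudsen number. None of these powers can be lowered. On an interval, the loss can also be made small at a fixed width, so the diagram of the diffusion limit commutes up to the losses.

As in \cite{LJH}, our results concern the exact integrals in the loss. They do not address quadrature errors or the convergence of an optimizer. Theorem \ref{thm:approx} bounds the number of neurons but not the size of their parameters, which depend on $\eps$. We have proved that theorem only in dimension one.

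\end{document}
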